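# Sharp Probability Inequalities for Sampling without Replacement in Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel embedding of a large dataset is often approximated from a subsample drawn without replacement. Schneider (2016) bounded the resulting error by a Serfling type inequality in $(2,D)$-smooth Banach spaces, with tail $2\exp(-t^2/(8D^2))$ at normalized deviation $t$. We show that the smoothness constant does not affect the rate of decay. For $t\ge D$, the worst-case tail is $e^{D^2/2+O(D)}\Pr(|G|\ge t)$, where $G$ is standard normal. The optimal confidence radius is therefore $\sqrt{D^2+2\log(1/\delta)}$, up to an additive absolute constant. We also give a bound with small explicit constants, which improves Schneider's whenever the latter is below one.

## 1 INTRODUCTION

The *kernel mean embedding* represents a distribution by an average of feature vectors (Smola et al., 2007). For a large dataset, one may average over a random subset only. A concentration inequality then says how large that subset must be. This work determines the form of the best such inequality, for embeddings and more generally for averages in smooth Banach spaces.

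### 1.1 Subsampled Kernel Embeddings

Let $\phi\colon\mathcal X\to\mathcal H$ be the feature map of a reproducing kernel Hilbert space. Given data $x_1,\dots,x_N$ and $1\le n<N$, draw indices $I_1,\dots,I_n$ uniformly without replacement. We want to control the distance between
$$\mu[\mathbb P_n]=\frac1n\sum_{k=1}^n\phi(x_{I_k})\qquad\text{and}\qquad \mu[\mathbb P_N]=\frac1N\sum_{i=1}^N\phi(x_i).$$

### 1.2 Sampling in Smooth Banach Spaces

**Definition 1.** A real Banach space $\mathcal B$ is *$(2,D)$-smooth*, where $D\ge1$, if
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2\qquad(x,y\in\mathcal B).$$

Hilbert spaces have $D=1$, and $L^p$ has $D^2=p-1$ for $p\ge2$.

For a population $z_1,\dots,z_N\in\mathcal B$ with mean $\bar\mu$ and $\|z_i\|\le d$, put $Z_k=z_{I_k}$ and $S_k=\sum_{i\le k}(Z_i-\bar\mu)$. Following Schneider (2016), we study
$$\Lambda_n=\Pr\Big(\max_{1\le k\le n}\frac{N-n}{N-k}\|S_k\|\ge n\epsilon\Big),\qquad\epsilon>0.$$
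We measure the deviation by
$$t=\frac{\epsilon}{d}\sqrt{\frac n{\rho_n}},\qquad \rho_n=\min\Big\{1-\frac{n-1}N,\ \Big(1-\frac nN\Big)\Big(1+\frac1n\Big)\Big\}.$$
Throughout, $G$ is standard normal and $\bar\Phi(u)=\Pr(G\ge u)$.

### 1.3 Contributions and Outline

Our main result is the following.

**Theorem 1.** *Let $\mathcal B$ be $(2,D)$-smooth, let $\|z_i\|\le d$ for all $i$, and let $1\le n<N$.*

*(a) For all $\lambda>0$,*
$$\mathbb E\,e^{\lambda\|S_n\|}\le2\,\mathbb E\exp\Big(\lambda d\sqrt{n\rho_n\,(D^2+G^2)}\Big).$$

*(b) For all $t>D$,*
$$\Lambda_n\le4\min\Big\{\sqrt{1+t^2-D^2},\ \sqrt{\tfrac{t+D}{t-D}}\Big\}\exp\Big(-\frac{t^2-D^2}2\Big).$$

*(c) There is an absolute constant $C$ such that, for all $t>0$,*
$$\Lambda_n\le e^{D^2/2+CD}\,\Pr(|G|\ge t).$$

Part (c) has the exact order in $t$, but our value of $C$ is large, so part (b) is the one to use numerically. For kernel embeddings both forms hold with small constants.

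**Theorem 2.** *If $\|\phi(x_i)\|\le d$ for all $i$, then*
$$\Pr\big(\|\mu[\mathbb P_n]-\mu[\mathbb P_N]\|\ge\epsilon\big)\le\min\big\{2e^{-t^2/2},\ 5.7\Pr(|G|\ge t)\big\}.$$

The last theorem shows that Theorem 1 is sharp.

**Theorem 3.** *For every $D\ge1$ there are a separable $(2,D)$-smooth space and points $z_1,z_2,\dots$ in its unit ball with the following property. For the populations $(z_1,\dots,z_N)$, with $d=1$ and $t>0$ fixed,*
$$\liminf_{\min(n,N-n)\to\infty}\Lambda_n\ \ge\ \Pr\big((D-1)^2+G^2\ge t^2\big).$$

Let $\Lambda^*(D,t)$ be the supremum of $\Lambda_n$ over all $(2,D)$-smooth spaces, populations and sample sizes. Since $e^{u^2/2}\bar\Phi(u)$ is decreasing, Theorems 1 and 3 give
$$e^{D^2/2-D}\le\frac{\Lambda^*(D,t)}{\Pr(|G|\ge t)}\le e^{D^2/2+CD}\qquad(t\ge D).\tag{1}$$

They also determine the confidence radius. For $0<\delta<1$ and $\beta=\log(4/\delta)$, part (b) gives $\Lambda_n\le\delta$ at $t^2=D^2+2\beta+\log(1+4\beta)$. The two-sided normal quantile is $\sqrt{2\log(1/\delta)}+O(1)$, so Theorem 3 yields
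$$\inf\{t:\Lambda^*(D,t)\le\delta\}=\sqrt{D^2+2\log(1/\delta)}+O(1),\tag{2}$$
uniformly in $D$ and $\delta$.

The paper is organized as follows.

- Section 2 reviews earlier inequalities.
- Section 3 proves Theorem 1.
- Section 4 proves Theorem 2.
- Section 5 constructs the population of Theorem 3.

## 2 SERFLING TYPE INEQUALITIES

For real populations, Serfling (1974) improved the inequality of Hoeffding (1963) by the factor $1-(n-1)/N$. The factor $\rho_n$ is due to Bardenet and Maillard (2015). Applying the inequality of Pinelis (1994) to Serfling's martingale gives the result we improve.

**Theorem 4** (Schneider, 2016)**.** *In the setting of Theorem 1,*
$$\Lambda_n\le2\exp\Big(-\frac{n\epsilon^2}{8D^2d^2(1-\frac{n-1}N)}\Big).$$

With $s=t^2/D^2$, this bound is at least $2e^{-s/8}$, so it is below one only if $s>8\log2$. In that range Theorem 1(b) gives at most $6.4e^{-(s-1)/2}<2e^{-s/8}$. For large $t$, our exponent is larger by a factor of about $4D^2$ or more.

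Shekhar and Ramdas (2026) obtain Banach space intervals that are tighter than Schneider's in common parameter ranges. They compare with Bernoulli sampling, which costs a factor of order $\sqrt{n(1-n/N)}$ in probability. Theorem 1 has no such factor.

A second line of work makes $D$ enter additively, with radii of order $D+\sqrt{\log(1/\delta)}$. It includes the martingale bounds of Juditsky and Nemirovski (2008), and bounded-difference inequalities for sampling (El-Yaniv and Pechyony, 2009) applied to the norm. Even with the favorable values $Dd\sqrt{n\rho_n}$ for the mean and $d^2n\rho_n$ for the variance proxy, this route gives $\exp(-(t-D)^2/2)$. Our exponent is larger by $D(t-D)$, and (2) replaces the sum of the two terms in the radius by their Euclidean norm.

For example, take $L^{10}$, $\delta=0.01$ and $n\le N/2$. Theorem 4 needs $t\approx19.5$ and the bounded-difference route needs $t\approx6.03$. In Theorem 1(b), $t=4.75$ suffices.

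For Theorem 1(c) and Theorem 2 we use the following scalar result.

**Theorem 5** (Pinelis, 2006, Theorem 2.1 and Corollary 2.2)**.** *If $|V|\le s$, then $\mathbb E(V-\mathbb EV-w)_+^5\le\mathbb E(sG-w)_+^5$ for all real $w$. Moreover, for all real $u$,*
$$\inf_{w<u}\frac{\mathbb E(G-w)_+^5}{(u-w)^5}\le5.7\,\bar\Phi(u).$$

## 3 A SHARP BANACH SPACE INEQUALITY

We bound the norm by a real martingale through a pathwise regret inequality, a technique developed by Rakhlin and Sridharan (2015). The new step is to start the process at a multiple of a population element. A functional with large variance must be large on some population elements. Averaging over the starting point therefore pays for that variance.

By scaling, let $d=1$. Replacing $\mathcal B$ by the span of the population, we may assume it is finite-dimensional. Put
$$v=n\rho_n=\frac{n(N-n)+\min(n,N-n)}N,\qquad\text{so that}\qquad n\epsilon=t\sqrt v.$$
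The value $v$ is unchanged by $n\mapsto N-n$, and $S_n$ has the law of $-S_{N-n}$. Statements about the law of $\|S_n\|$ thus need proof only for $n\le N/2$.

Write $\mathbb E_{k-1}$ for expectation given $I_1,\dots,I_{k-1}$. An object indexed by $k$ is *predictable* if it depends only on these indices. We have $\mu_k:=\mathbb E_{k-1}Z_k=\bar\mu-S_{k-1}/(N-k+1)$. Hence Serfling's process $M_k=\frac{N-n}{N-k}S_k$ is a martingale with $M_0=0$, $M_n=S_n$ and increments
$$\xi_k=c_k(Z_k-\mu_k),\qquad c_k=\frac{N-n}{N-k}.$$
For every $n<N$ and every nonnegative, nondecreasing, convex $f$ on $[0,\infty)$, Doob's inequality gives
$$f(t)\,\Lambda_n\le\mathbb Ef\big(\|S_n\|/\sqrt v\big).\tag{3}$$

**Lemma 1.** *Let $n\le N/2$ and $\pi_k=\frac{N(N-n)}{n(N-k)(N-k+1)}$. Then*
$$\sum_{k=1}^n\pi_k=1,\qquad c_k^2\le v\pi_k,\qquad\sum_{k=1}^n\pi_k\frac N{N-k+1}\le\frac32.$$

*Proof.* Put $m=N-n$ and $j=N-k\ge m$. The first sum telescopes. Since $v=n(m+1)/N$, we have $c_k^2=m^2/j^2\le\frac{m(m+1)}{j(j+1)}=v\pi_k$. Finally, $\frac1{j(j+1)^2}\le\frac12\big(j^{-2}-(j+1)^{-2}\big)$ bounds the last sum by $(N+m)/(2m)\le3/2$. □

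### 3.1 A Pathwise Inequality

The next lemma adapts the standard analysis of follow-the-regularized-leader (see Shalev-Shwartz, 2012).

**Lemma 2.** *Let $n\le N/2$, $y\in\mathcal B$ and $\lambda>0$, and let $K=\{\ell\in\mathcal B^*:\|\ell\|\le\lambda\}$. Let $\psi_k\colon\mathcal B^*\to[0,\infty]$ be predictable, convex and lower semicontinuous, with $\psi_k(0)=0$. Then there are predictable $\ell_k\in K$ with $\psi_k(\ell_k)<\infty$ such that, for every outcome and every $\ell\in K$,*
$$\ell(y+S_n)-\sum_{k=1}^n\psi_k(\ell)\le\sum_{k=1}^n\big[\ell_k(\xi_k)-\psi_k(\ell_k)\big]+\lambda\sqrt{\|y\|^2+D^2v}.$$

*Proof.* We first recall the duality between smoothness and convexity (Ball et al., 1994). For $x,x'\in\mathcal B$ and $\ell,\ell'\in\mathcal B^*$,
$$\begin{aligned}\tfrac12\|\ell+\ell'\|^2+\tfrac12\|\ell-\ell'\|^2&\ge(\ell+\ell')(x+x')+(\ell-\ell')(x-x')-\tfrac12\|x+x'\|^2-\tfrac12\|x-x'\|^2\\&\ge2\ell(x)-\|x\|^2+2\ell'(x')-D^2\|x'\|^2.\end{aligned}$$
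Maximizing over $x$ and $x'$ gives
$$\|\ell+\ell'\|^2+\|\ell-\ell'\|^2\ge2\|\ell\|^2+2D^{-2}\|\ell'\|^2.\tag{4}$$
Thus $s\mapsto\|\ell+s\ell'\|^2-s^2\|\ell'\|^2/D^2$ is midpoint convex and continuous, hence convex.

Set $a=\lambda^{-1}\sqrt{\|y\|^2+D^2v}$ and
$$R_k(\ell)=\frac a2\|\ell\|^2+\sum_{j\le k}\psi_j(\ell),\qquad U_k=\max_{\ell\in K}\big[\ell(y+M_k)-R_k(\ell)\big].$$
Let $\ell_k$ maximize the predictable function $H(\ell)=\ell(y+M_{k-1}-c_k\mu_k)-R_k(\ell)$ over the compact set $K$. Since $H(0)=0$, we have $R_k(\ell_k)<\infty$.

Take $\ell\in K$ with $R_k(\ell)<\infty$ and put $\ell'=\ell-\ell_k$. The function $\chi(s)=H(\ell_k+s\ell')+as^2\|\ell'\|^2/(2D^2)$ is concave on $[0,1]$. By maximality, $\chi(s)\le\chi(0)+O(s^2)$. Therefore $\chi(1)\le\chi(0)$, that is,
$$H(\ell)\le H(\ell_k)-\frac a{2D^2}\|\ell-\ell_k\|^2.$$
Using $\|Z_k\|\le1$, we obtain
$$\begin{aligned}U_k=\max_{\ell\in K}\big[H(\ell)+c_k\ell(Z_k)\big]&\le H(\ell_k)+c_k\ell_k(Z_k)+\frac{D^2c_k^2}{2a}\\&\le U_{k-1}+\ell_k(\xi_k)-\psi_k(\ell_k)+\frac{D^2c_k^2}{2a}.\end{aligned}$$
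Now $U_0\le\|y\|^2/(2a)$ and $\sum_kc_k^2\le v$. The left side of the claim is at most $U_n+a\lambda^2/2$. Summing over $k$ and inserting the value of $a$ finishes the proof. □

### 3.2 The Exponential Bound

We need a form of Hoeffding's lemma in which an average replaces the range.

**Lemma 3.** *If $V$ takes finitely many real values and $p\ge1$, then*
$$p\log\mathbb Ee^{V-\mathbb EV}\le\log\mathbb Ee^{pV^2/2}+\tfrac14.$$

*Proof.* Let $q=e^V/\mathbb Ee^V$ and $r=(2+q)/3>2/3$. Define
$$h(r)=r\log r-r+1,\qquad\gamma(r)=h(3r-2)-\frac{9(r-1)^2}{2r}.$$
Since $(q-1)V\le rV^2/2+(q-1)^2/(2r)$,
$$\log\mathbb Ee^{V-\mathbb EV}=\mathbb E[(q-1)V]-\mathbb Eh(q)\le\mathbb E[rV^2/2]-\mathbb E\gamma(r).$$
As $\mathbb Er=1$, Jensen's inequality gives $p\,\mathbb E[rV^2/2]\le\log\mathbb Ee^{pV^2/2}+\mathbb Eh(r)$. It remains to show $h-p\gamma\le1/4$ on $(2/3,\infty)$.

As in the usual proof of Pinsker's inequality, $\gamma\ge0$, because $\gamma(1)=\gamma'(1)=0$ and $\gamma''(r)=\frac{9(r-1)^2(r+2)}{r^3(3r-2)}\ge0$. So it suffices to bound $F=h-\gamma$.

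For $r\le3/2$ we have $F(r)\le h(r)\le(r-1)^2\le1/4$. For $r\ge3/2$,
$$F''(r)=-\frac{6r^3+2r^2-27r+18}{r^3(3r-2)}<0,$$
since the cubic equals $9/4$ at $3/2$ and increases from there. Also $F(2)=\frac{17}4-6\log2<0.1$ and $F'(2)=\frac{27}8-5\log2\in(-0.1,0)$. The tangent at $2$ therefore gives $F<0.15$ on $[3/2,\infty)$. □

*Proof of Theorem 1(a).* Assume $n\le N/2$. Take $\psi_k(\ell)=\log\mathbb E_{k-1}e^{\ell(\xi_k)}$, and put
$$\Psi=\sum_{k=1}^n\psi_k,\qquad A(\ell)=\frac1N\sum_{i=1}^Ne^{v\ell(z_i)^2/2}.$$
Apply Lemma 3 conditionally, with $V=c_k\ell(Z_k)$ and $p=1/\pi_k$. Since $c_k^2\le v\pi_k$ and $Z_k$ is uniform on $N-k+1$ population elements,
$$\psi_k(\ell)\le\pi_k\Big[\frac14+\log\Big(\frac N{N-k+1}A(\ell)\Big)\Big].$$
By Lemma 1 and the concavity of the logarithm, for every outcome and every $\ell$,
$$e^{\Psi(\ell)}\le\tfrac32e^{1/4}A(\ell)\le2A(\ell).\tag{5}$$

Choose a functional $L$, depending only on the sample, with $\|L\|\le\lambda$ and $L(S_n)=\lambda\|S_n\|$. For predictable $\ell_k$, the variable $\exp\sum_k[\ell_k(\xi_k)-\psi_k(\ell_k)]$ has mean one. So Lemma 2 shows that, for every fixed $y$,
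$$\mathbb E\exp\big(\lambda\|S_n\|+L(y)-\Psi(L)\big)\le\exp\big(\lambda\sqrt{\|y\|^2+D^2v}\big).$$
Take $y=\sqrt v\,g\,z_i$, so that $\|y\|^2\le vg^2$. Average over $i$ and integrate $g$ against the standard normal law. This turns $e^{L(y)}$ into $A(L)$, and hence
$$\mathbb E\big[e^{\lambda\|S_n\|}A(L)e^{-\Psi(L)}\big]\le\mathbb E\exp\big(\lambda\sqrt{v(G^2+D^2)}\big).$$
Now apply (5). □

*Proof of Theorem 1(b).* Put $\tau=\sqrt{t^2-D^2}$. By (3) and part (a), for every $\lambda>0$,
$$\Lambda_n\le2\,\mathbb E\exp\big(\lambda(\sqrt{D^2+G^2}-t)\big).$$

First use $\sqrt{D^2+G^2}-t\le(G^2-\tau^2)/(2t)$, and take $\lambda=\theta t$ with $\theta=\tau^2/(1+\tau^2)$. This gives
$$\Lambda_n\le2(1-\theta)^{-1/2}e^{-\theta\tau^2/2}\le2\sqrt{e(1+\tau^2)}\,e^{-\tau^2/2}.$$

Next take $\lambda=t$ and write $R=\sqrt{D^2+g^2}$ for $g\ge0$. Then $t(R-t)-g^2/2=-\tau^2/2-(R-t)^2/2$. Since $R\le g+D$ and $\tau\le D+t$,
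$$|R-t|=|g-\tau|\,\frac{g+\tau}{R+t}\ge|g-\tau|\,\frac{\tau}{D+t}.$$
Integrating over both half-lines gives $\Lambda_n\le4\frac{D+t}\tau e^{-\tau^2/2}$, which is the second bound. □

**Remark 1.** Repeating every population element many times shows that parts (a) and (b) hold for sampling with replacement, with $\rho_n$ and the weights in $\Lambda_n$ equal to one. To our knowledge they are new in that case too.

### 3.3 The Gaussian Tail Bound

For $V$ with finitely many values and $s\ge0$, write $V\preceq s$ if $\mathbb Ef(V-\mathbb EV)\le\mathbb Ef(sG)$ for all functions $f(u)=(u-w)_+^5$. By Jensen's inequality, this relation persists when $s$ increases. By convexity and scaling, $V\preceq s$ and $V'\preceq s'$ imply $aV+a'V'\preceq as+a's'$ for $a,a'\ge0$. By Theorem 5, $|V|\le s$ implies $V\preceq s$.

**Lemma 4.** *If $\mathbb Ee^{V^2}\le3$, then $V\preceq6$.*

*Proof.* Let $V'$ be an independent copy of $V$. Then $\mathbb Ee^{(V-V')^2/4}\le3$, so for $g\ge0$,
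$$\Pr\big(|V-V'|\ge3(1+g)\big)\le3e^{-9(1+g)^2/4}\le\sqrt{2/\pi}\,e^{-(1+g)^2/2}\le\Pr(|G|\ge g).$$
Thus $|V-V'|$ is stochastically smaller than $3(1+|G|)$. For convex $f$, the sum $f(u)+f(-u)$ is nondecreasing in $|u|$. For $f(u)=(u-w)_+^5$ we get
$$\mathbb Ef(V-\mathbb EV)\le\mathbb Ef(V-V')\le\mathbb Ef(3\operatorname{sgn}G+3G)\le\tfrac12\mathbb Ef(6\operatorname{sgn}G)+\tfrac12\mathbb Ef(6G).$$
Theorem 5 bounds the right side by $\mathbb Ef(6G)$. □

The normal hazard rate is increasing, and at $t>0$ it lies in $[t,t+1/t]$. Hence, for $a\ge0$,
$$\bar\Phi(t+a/t)\le e^{-a}\bar\Phi(t),\qquad\bar\Phi(t-a/t)\le e^{a(1+t^{-2})}\bar\Phi(t).\tag{6}$$

*Proof of Theorem 1(c).* Below, $C$ is an absolute constant that may change from line to line. For integers $j\ge1$ put
$$\Delta_j=\Big(\tfrac12(j-1)^2-6j^{3/2}D^{-1/2}\Big)_+.$$
There is an absolute $C_1\ge1$ such that $\Delta_j<D(j+1)$ implies $j+1\le C_1D$. Set $t_0=2C_1D^2$. In Steps 1–3 we assume $t\ge t_0$ and $n\le N/2$.

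*Step 1: classifying the norming functional.* Choose $L$ with $\|L\|\le1$ and $L(S_n)=\|S_n\|$. Define random numbers $q_i,q\in[0,\sqrt2\,t]$ by
$$|L(z_i)|=1-\frac{q_i^2}{2t^2},\qquad e^{-Dq}=\frac1N\sum_{i=1}^Ne^{-Dq_i}.$$
For $1\le j\le\sqrt2\,t+1$, let
$$E_j=\{\|S_n\|\ge t\sqrt v,\ j-1\le q<j\},\qquad s_j=1-\Delta_j/t^2\in(0,1].$$
Let $K_{jk}$ be the set of $\ell\in\mathcal B^*$ with $\ell(z_J)\preceq s_j$, where $J$ is uniform on the indices not drawn before step $k$. This set is predictable, closed and convex, and it contains $0$.

We claim that on $E_j$ we have $L\in K_{jk}$ for all $k\le n$. Fix the outcome, and truncate $L(z_i)$ at $\pm(1-q^2/(2t^2))$. The remainder $V_i$ satisfies $|V_i|\le q(q-q_i)_+/t^2$. With $\theta=q^{3/2}D^{-1/2}t^{-2}$, this gives
$$V_i^2\le\theta^2D(q-q_i)_+.$$
At least $N/2$ indices remain, so the mean of $e^{D(q-q_J)_+}\le1+e^{D(q-q_J)}$ over $J$ is at most $3$. Lemma 4 gives $V_J\preceq6\theta$, and therefore $L(z_J)\preceq1-q^2/(2t^2)+6\theta$. Also $L(z_J)\preceq1$. Together these prove the claim.

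*Step 2: a fixed starting point.* Fix $i$, $j$ and $0<r\le j+1$, and put $b=Dt/r$. Apply Lemma 2 with $\lambda=1$ and $y=\pm b\sqrt v\,z_i$, taking $\psi_k=0$ on $K_{jk}$ and $\psi_k=\infty$ elsewhere. Each sign yields a sum $W_\pm=v^{-1/2}\sum_k\ell_k(\xi_k)$ with predictable $\ell_k\in K_{jk}$.

Replacing the increments by normal variables, from last to first, gives $\mathbb E(W_\pm-w)_+^5\le\mathbb E(s_jG-w)_+^5$. By Markov's inequality and Theorem 5, $\Pr(W_\pm\ge u)\le5.7\,\bar\Phi(u/s_j)$ for all real $u$.

On $E_j\cap\{q_i\le r\}$, use $\ell=L$ in Lemma 2. For one of the two signs,
$$W_\pm\ge t+b\Big(1-\frac{r^2}{2t^2}\Big)-\sqrt{b^2+D^2}\ge t-\frac{br^2}{2t^2}-\frac{D^2}{2b}=t-\frac{Dr}t.$$
Consequently
$$\Pr(E_j,\,q_i\le r)\le11.4\,\bar\Phi\Big(t+\frac{\Delta_j-Dr}{t\,s_j}\Big)\le Ce^{Dr-\Delta_j}\bar\Phi(t).\tag{7}$$

If $\Delta_j\ge Dr$, the last inequality follows at once from (6). Otherwise $\Delta_j<Dr\le C_1D^2\le t/2$, so $1/s_j\le1+1/t$. Then $a=(Dr-\Delta_j)/s_j$ satisfies $a\le Dr-\Delta_j+\frac12\le t$. Since $t\ge2$, we get $a(1+t^{-2})\le Dr-\Delta_j+1$, and (6) applies again.

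*Step 3: averaging over starting points.* For every $i$,
$$e^{-Dq_i}\le e^{-D(j+1)}+\int_0^{j+1}De^{-Dr}\mathbf 1\{q_i\le r\}\,dr.$$
On $E_j$, the average of the left side over $i$ exceeds $e^{-Dj}$. The average of the integrals is then at least $(1-e^{-1})e^{-Dj}$. Taking expectations on $E_j$ and using (7),
$$\Pr(E_j)\le CD(j+1)\,e^{Dj-\Delta_j}\,\bar\Phi(t).$$
Put $u=j-1-D$. Then $j\le2D+|u|$, so $j^{3/2}\le4D^{3/2}+\sqrt2|u|^{3/2}$ and
$$Dj-\Delta_j\le\tfrac12D^2+25D-\tfrac12u^2+9|u|^{3/2}.$$
Summing over $j$ yields
$$\Pr(\|S_n\|\ge t\sqrt v)\le e^{D^2/2+CD}\,\bar\Phi(t)\qquad(t\ge t_0).\tag{8}$$
By the symmetry $n\mapsto N-n$, this holds for all $n<N$.

*Step 4: the maximum, and small $t$.* For $t\ge t_0+1$, use (3) with $f(u)=(u-t+1/t)_+$. With (8), this gives
$$\Lambda_n\le e^{D^2/2+CD}\;t\int_{t-1/t}^\infty\bar\Phi(u)\,du.$$
By (6), $t$ times the integral is at most $C\bar\Phi(t)$.

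For smaller $t$ we use $e^{-u^2/2}\le Cu\bar\Phi(u)$, valid for $u\ge1$. If $D<t<t_0+1$, part (b) gives
$$\Lambda_n\le4t\,e^{(D^2-t^2)/2}\le CD^4e^{D^2/2}\bar\Phi(t).$$
If $t\le D$, then $\Lambda_n\le1\le CDe^{D^2/2}\bar\Phi(t)$. As $D\ge1$, all these factors are absorbed into $e^{CD}$. □

## 4 KERNEL MEAN EMBEDDING INEQUALITIES

In a Hilbert space, each step of the martingale can be compared with a scalar step. Such dimension reductions go back to Kallenberg and Sztencel (1991); see Juškevičius and Šileikis (2026) for recent bounds under norm-bounded increments. As in Lemma 2, we expand around $M_{k-1}-c_k\mu_k$. This avoids the factor two lost in the estimate $\|Z_k-\mu_k\|\le2d$.

*Proof of Theorem 2.* Let $z_i=\phi(x_i)$, $d=1$ and $n\le N/2$. Let $f(u)$ be either $\cosh(\lambda u)$ or $(u-w)_+^5+(-u-w)_+^5$, and put $f_s(u)=\mathbb Ef(u+\sqrt sG)$.

Each $f_s$ is even and convex, with nonnegative fourth derivative. So $f_s'$ is convex on $[0,\infty)$ and vanishes at $0$, which makes $f_s'(u)/u$ nondecreasing. Hence $r\mapsto f_s(\sqrt r)$ is nondecreasing and convex.

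Condition on the first $k-1$ draws. Write $M_{k-1}-c_k\mu_k=a\mathbf e$ with $a\ge0$ and $\|\mathbf e\|=1$. With $V=\langle\mathbf e,Z_k\rangle\in[-1,1]$,
$$\|M_k\|^2\le a^2+2ac_kV+c_k^2=\tfrac{1+V}2(a+c_k)^2+\tfrac{1-V}2(a-c_k)^2.$$
Let $\eta$ be a random sign with mean $\langle\mathbf e,\mu_k\rangle$, so that $a+c_k\mathbb E\eta=\langle\mathbf e,M_{k-1}\rangle$. Then
$$\mathbb E_{k-1}f_s(\|M_k\|)\le\mathbb E_\eta f_s(a+c_k\eta)\le f_{s+c_k^2}(\langle\mathbf e,M_{k-1}\rangle)\le f_{s+c_k^2}(\|M_{k-1}\|).$$
The middle step is Hoeffding's lemma or Theorem 5, applied to $\eta$ and to $-\eta$.

Iterating and using $\sum_kc_k^2\le v$ gives $\mathbb Ef(\|S_n\|)\le\mathbb Ef(\sqrt vG)$. Now apply Markov's inequality. The first choice of $f$, with $\lambda=t/\sqrt v$, gives $2e^{-t^2/2}$. The second, optimized over $w$ by Theorem 5, gives $2\cdot5.7\,\bar\Phi(t)$. □

## 5 AN EXTREMAL POPULATION

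*Proof of Theorem 3.* Put $\sigma_i=(-1)^i$, and let $T$ be the centered sample sum for the real population $(\sigma_1,\dots,\sigma_N)$. By the hypergeometric central limit theorem (Hájek, 1960), $T/\sqrt v\to G$ in law as $\min(n,N-n)\to\infty$. This settles the case $D=1$, with $\mathcal B=\mathbb R$.

Now let $\kappa=D-1>0$. For $\ell=(\alpha,s)\in\mathbb R\times\ell^2$, with $|s|$ the Euclidean norm, define
$$Q_i(\ell)=(\sigma_i\alpha+s_i)^2+\frac{s_i^2}\kappa+\frac{|s|^2}{\kappa^2},\qquad\|\ell\|_*^2=\sup_{i\ge1}Q_i(\ell).$$

*Smoothness.* For $i\ne j$ and $A=\sigma_i\alpha+s_i$,
$$D^2Q_i-Q_j\ge D^2A^2+\frac{D^3-1}{\kappa^2}s_i^2+\frac{D^2-D}{\kappa^2}s_j^2-\big(|A|+|s_i|+|s_j|\big)^2.$$
The reciprocals of the three coefficients sum to
$$\frac1{D^2}+\frac{D-1}{D^2+D+1}+\frac{D-1}D\le1.$$
By Cauchy–Schwarz, $Q_j\le D^2Q_i$. In particular, $\|\cdot\|_*$ is equivalent to the Hilbert norm. For each $i$,
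$$\|\ell+\ell'\|_*^2+\|\ell-\ell'\|_*^2\ge2Q_i(\ell)+2Q_i(\ell')\ge2Q_i(\ell)+2D^{-2}\|\ell'\|_*^2,$$
so $\|\cdot\|_*$ satisfies (4).

Let $\mathcal B$ be $\mathbb R\times\ell^2$ with the norm dual to $\|\cdot\|_*$. Then
$$\tfrac12\|x+y\|^2+\tfrac12\|x-y\|^2=\sup_{\ell,\ell'}\Big[2\ell(x)+2\ell'(y)-\tfrac12\|\ell+\ell'\|_*^2-\tfrac12\|\ell-\ell'\|_*^2\Big].$$
By (4), this is at most $\|x\|^2+D^2\|y\|^2$. So $\mathcal B$ is $(2,D)$-smooth.

*The population.* Let $z_i=(\sigma_i,e_i)$, where $e_i$ is the $i$th unit vector. Since $\ell(z_i)^2\le Q_i(\ell)$, we have $\|z_i\|\le1$. The sample sum is $S_n=(T,\omega)$, where $|\omega_i|\le1$ and $|\omega|^2=n(N-n)/N$.

Put $R^2=T^2+\kappa^2|\omega|^2$ and $\ell=(T,\kappa^2\omega)$. Then $\ell(S_n)=R^2$. The triangle inequality in $\mathbb R^3$ gives $\sqrt{Q_i(\ell)}\le R+\sqrt{\kappa^4+\kappa^3}\le R+D^2$ for every $i$. Therefore
$$\|S_n\|\ge\frac{R^2}{R+D^2}\ge R-D^2.$$
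Since $v\to\infty$ and $|\omega|^2/v\to1$, the variable $(R-D^2)/\sqrt v$ converges in law to $\sqrt{G^2+(D-1)^2}$, which has no atoms. The claim follows from $\Lambda_n\ge\Pr(\|S_n\|\ge t\sqrt v)$. □

## 6 CONCLUSION

In the worst case, the normalized sampling error in a $(2,D)$-smooth space behaves like $\sqrt{D^2+G^2}$. By (1), this determines the worst-case tail up to a constant factor for each fixed $D$. By (2), it determines the optimal confidence radius up to an additive absolute constant. The exact worst case, which lies between the expressions with $D-1$ and with $D$, remains open.
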